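# A Note on Beating the Greedy Set Covering Bound on Instances with Few Near-Twins

Claude

*Autonomous unpublished manuscript*

If $N$ elements have a fractional cover of size $K$, the greedy algorithm covers them with at most $G(N,K)=\log_{K/(K-1)}N+O(1)$ sets, where $G$ is the worst-case function found by Parekh. We ask whether, for fixed $K$, a much smaller cover must exist. For $K=2$, binary projective spaces show that it need not. We prove that for every $K>2$ the bound can be lowered by an amount tending to infinity with $N$, provided each element has only $N^{o(1)}$ near-twins, that is, elements lying in nearly the same sets. Under this hypothesis, independently sampled sets form a cover with probability bounded away from zero whenever the expected number of uncovered elements is bounded.

Under a stronger, spectral hypothesis, met by every 2-design with blocks of size $N/K$, this probability obeys the Poisson formula and the worst-case saving has order exactly $\log\log N$. Consequences for dominating sets are also given. We do not know whether the hypothesis on near-twins can be dropped.

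Keywords: Set Covering Problem, Integrality Gap, Randomized Rounding, Covering Designs.
AMS Subject Classification: 05 Combinatorics, 68 Computer Science, 60 Probability.

Let $S$ be a set of $N$ elements, $F$ a finite family of subsets of $S$, and $\tau$ the least number of members of $F$ that cover $S$. A *fractional cover of size $K$* is a probability distribution $\mu$ on $F$ such that a random set $v$ contains any given element with probability at least $p=1/K$. We call it *exact* if all these probabilities equal $p$. Throughout, $K$ is fixed, implied constants may depend on it, and
$$\rho=1-p,\qquad \lambda(x)=\frac{\ln x}{\ln(1/\rho)} .$$
For $y\in S$ let $A_y=\{v\in F: y\notin v\}$, and put $d(y,z)=\mu(A_y\triangle A_z)$. An element $z\ne y$ is a *$\delta$-twin* of $y$ if $d(y,z)<\delta$.

Let $G(N,K)$ be the number of steps $n\mapsto n-\lceil n/K\rceil$ needed to get from $N$ to $0$. Sharpening the classical analyses [2],[3],[4], Parekh [1] showed that this is the exact worst case of the greedy algorithm when the optimum is $K$. His upper bound needs only a fractional cover of size $K$ (see also Slavík [5]), so it bounds $\tau$ itself. His worst-case instances have covers of size $K$, and so leave open whether $\tau$ can be that large. For $K=2$ it can, by a standard example [6]. For larger $K$, random instances come within $O(\log\log N)$ of it.

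In design theory the same recursion gives Schönheim's bound [7], and the question is whether that bound is tight up to a constant factor. Two neighboring problems were recently settled in favor of the counting bound and against the random construction, by Kuang and Wang [8] and by Pikhurko [9]. Here we show that for $K>2$ the bound $G(N,K)$ is too large by an unbounded amount on all instances with few $\delta$-twins (Theorem 2 and Corollary 2.1). Under a spectral hypothesis we find the order of the saving (Theorems 3 and 4). Both hypotheses concern only pairs of elements, and both are met by the example with $K=2$. We know of no earlier unbounded saving for fixed $K$ under hypotheses of this kind.

The first theorem collects the known facts.

**Theorem 1.**

(a) If there is a fractional cover of size $K>1$, then $\tau\le G(N,K)$. Moreover $\lambda(N/K)\le G(N,K)\le\lambda(N)+1$.

(b) For $K=2$ and $N=2^k-1$ there is an instance with $\tau=G(N,2)$ and an exact fractional cover under which the events $A_y$ are pairwise independent.

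**Proof:** (a) By averaging, some set contains at least $n/K$ of any $n$ elements, and so leaves at most $\lfloor\rho n\rfloor$ of them. This map is monotone, and its $i$-th iterate at $N$ lies between $\rho^iN-K$ and $\rho^iN$.

(b) Let $S$ consist of the nonzero vectors of $\mathbb F_2^k$, and let $v=\{y:f(y)=1\}$ for a uniformly random linear form $f$. A family of forms has no common nonzero root exactly when it has rank $k$. Hence $\tau=k=G(N,2)$. ∎

In this example the remaining elements can be halved at each step. Our plan is to show that, once only boundedly many elements remain, an instance with few twins can usually be finished at the same rate. For $K>2$ this is faster than the rate $\rho$ of the greedy recursion. The property responsible is an exchange rule.

**Lemma 1.** Let $\mathcal T$ be a family of sets whose union $L$ is finite and nonempty. Suppose that
$$\text{for all } R,T\in\mathcal T \text{ and } y\in T \text{ there is } R'\in\mathcal T \text{ with } y\in R' \text{ and } R'\setminus T=R\setminus T. \tag{1}$$
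Then $L$ is covered by at most $\log_2|L|+1$ members of $\mathcal T$.

**Proof:** Call $J\subseteq L$ *closed* if $L\setminus J$ is a union of members of $\mathcal T$. If $J$ is closed, $y\in L\setminus J$ and $R\in\mathcal T$, then (1) gives a member of $\mathcal T$ that contains $y$ and agrees with $R$ on $J$.

We pick sets one at a time and maintain a chain of closed sets $\emptyset=J_0\subset\dots\subset J_r$, where $J_r$ is the set still uncovered. The layers of the chain are $D_i=J_i\setminus J_{i-1}$, and its potential is $\sum_i|D_i|^2$. The first chain is $\emptyset\subset L$.

Pick $R\in\mathcal T$ so that the numbers $r_i=|R\cap D_i|$ form a lexicographically largest sequence. For each $y\in D_i\setminus R$, take $R_y\in\mathcal T$ that contains $y$ and agrees with $R$ on $J_{i-1}$. By the choice of $R$, $|R_y\cap D_i|\le r_i$.

Remove the sets $R_y$ from $J_i\setminus R$ one after another. This leads through closed sets down to $J_{i-1}\setminus R$, in steps of at most $r_i$ elements. Doing this for every $i$ gives a chain for the new uncovered set $J_r\setminus R$, with potential at most
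$$\sum_i r_i\,(|D_i|-r_i)\le\frac14\sum_i|D_i|^2 .$$
After $\lfloor\log_2|L|\rfloor+1$ picks the potential is less than 1, so nothing is uncovered. ∎

Next we measure how far the traces of $F$ on a set $L\subseteq S$ are from satisfying (1). Fix $0<\delta\le1$, and put
$$a=\delta/20,\qquad g(x)=\max\{x-1+a,\,0\}.$$
The function $g$ is convex and 1-Lipschitz. For $y\in S$ and $J\subseteq S$, let $\varphi(y,J)$ be the conditional probability that $y\notin v$, given $v\cap J$. This is a function of $v\in F$. Integrals are with respect to $\mu$ unless another measure is shown. Define
$$\Delta(L)=\sum_{v_0\in F}\mu(v_0)\sum_{y\in L\cap v_0}\int g\big(\varphi(y,L\setminus v_0)\big).$$
If $\pi$ is the law of $U=v\cap L$, this reads
$$\Delta(L)=\sum_{T\subseteq L}\pi(T)\sum_{y\in T}\ \sum_{\sigma\subseteq L\setminus T}\max\big\{\pi(U\setminus T=\sigma,\ y\notin U)-(1-a)\,\pi(U\setminus T=\sigma),\ 0\big\}. \tag{2}$$
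Thus $\Delta(L)$ is a continuous function of $\pi$. When it vanishes, the support of $\pi$ satisfies (1).

From now on, $\mathbf P$ and $\mathbf E$ refer to sets $v_0,v_1,v_2,\dots$ drawn independently from $\mu$. Let $L_n$ be the set of elements not covered by $v_1,\dots,v_n$, and let $M_n=N\rho^n$.

**Lemma 2.** Let $K>2$. Consider a sequence of instances with exact fractional covers of size $K$, in which $N\to\infty$ and the largest number of $\delta$-twins of an element is at most $N^{o(1)}$. Let the integers $t$ be such that $M_t$ stays between two positive constants. Then, for each fixed $B_0$,
$$\mathbf E\big[\Delta(L_t)\,\mathbf 1(|L_t|\le B_0)\big]\to0 .$$

If the lemma failed, we could bias a few of the sets so that a large group of elements survives for too long. Yet a few biased sets cannot be detected among many unbiased ones. The proof borrows size-biasing from Kahane and Peyrière [10], and an energy argument from the strong regularity lemma [11]. The comparison of biased and unbiased sets is in the spirit of stochastic stability for spin glasses [12].

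**Proof:** Suppose that the expectation stays above a positive constant along a subsequence. We pass to further subsequences freely, and all estimates are for $N$ large. The constants are chosen in the order $\gamma,\eta,\ell,B,w,B_1,m,\ell',B'$. Note that $t=\Theta(\ln N)$.

[i] *The rooted law.* Under $\mathbf P^*$, choose $y$ uniformly from $S$. Then choose, independently, $v_0$ from $\mu$ conditioned to contain $y$, and $v_1,v_2,\dots$ from $\mu_y=\mu(\cdot\mid A_y)$. For any function $\Phi$ of $y$ and $v_0,\dots,v_n$,
$$\mathbf E^*\Phi=\frac1{pM_n}\,\mathbf E\sum_{y\in L_n\cap v_0}\Phi . \tag{3}$$
In particular, if an event $H$ depends only on $v_1,\dots,v_n$, then
$$\mathbf P^*(|L_n|\le B,\ H)\le B\,\mathbf P(H)/M_n . \tag{4}$$
Put $\varphi_n=\varphi(y,L_n\setminus v_0)$. By (3), our supposition gives a constant $0<\gamma<1$ with
$$\mathbf E^*\Big[\mathbf 1(|L_t|\le B_0)\int g(\varphi_t)\Big]\ge4\gamma. \tag{5}$$

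[ii] *A time at which $\varphi_n$ is stable.* If $n'<n$, then $\varphi_n$ is a conditional expectation of $\varphi_{n'}$ with respect to $\mu$. We may assume that $e_\ell=\lim\mathbf E^*\int\varphi_{t-\ell}^2$ exists for every $\ell\ge0$. These limits are nondecreasing and at most 1, and for $\ell'>\ell$,
$$\mathbf E^*\int(\varphi_{t-\ell'}-\varphi_{t-\ell})^2\to e_{\ell'}-e_\ell .$$
Fix $0<\eta\le\gamma$, small in terms of $a$ and $\gamma$ as required in [iv]. Choose $\ell$ so large that, for every fixed $\ell'>\ell$, the times $n=t-\ell$ and $n'=t-\ell'$ satisfy
$$\mathbf P^*\Big(\int|\varphi_{n'}-\varphi_n|>\eta\Big)\le\gamma/20 . \tag{6}$$

Let $\psi$ be $\varphi_n$ rounded down to a multiple of $\eta$. By Jensen's inequality, $\int g(\psi)\ge\int g(\varphi_t)-\gamma$. So (5) gives $\mathbf P^*(|L_t|\le B_0,\ \int g(\psi)\ge\gamma)\ge2\gamma$. By (4) at time $t$ and Markov's inequality, there is a constant $B$ with $\mathbf P^*(|L_t|\le B_0,\ |L_n|>B)\le\gamma$. Hence
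$$\mathbf P^*\Big(|L_n|\le B,\ \int g(\psi)\ge\gamma\Big)\ge\gamma . \tag{7}$$

[iii] *Many elements resemble the root.* Let $X=(v_0,\dots,v_n)$. Call an element *private* if exactly one entry of $X$ covers it, and the other $n$ entries leave at most $B$ elements uncovered. The root $y$ is private exactly when $|L_n|\le B$. If $\Phi(y,X)$ is symmetric in the entries of $X$, then (3) gives
$$\mathbf E^*\big[\mathbf 1(|L_n|\le B)\,\Phi\big]=\frac1{pM_n(n+1)}\,\mathbf E\sum_{y\text{ private}}\Phi . \tag{8}$$

Sort the private elements $z$ into classes according to the function $\varphi(z,L_n\setminus v_0)$, rounded down to a multiple of $\eta$. This partition is symmetric in the entries of $X$. If a private element exists, then $|L_n\setminus v_0|\le B$, so there are at most $(1+1/\eta)^{2^B}$ classes. When the root is private, let $C$ be its class.

By (8), for a small enough constant $w>0$, the root lies in a class of size less than $wt$ with probability at most $\gamma/2$. Therefore, by (7), the event
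$$\mathcal G=\Big\{|L_n|\le B,\quad \int g(\psi)\ge\gamma,\quad |C|\ge wt\Big\}$$
has $\mathbf P^*(\mathcal G)\ge\gamma/2$.

[iv] *Biased sets spare much of the class.* Put $h=g(\varphi_{n'})+a\gamma$ and $h_0=g(\psi)+a\gamma$. Both take values in $[a\gamma,1]$. Let $\kappa$ and $\kappa_0$ be the distributions on $F$ whose densities with respect to $\mu$ are proportional to $h\mathbf 1_{A_y}$ and $h_0$, respectively. Under $\tilde{\mathbf P}$, draw $(y,X)$ from $\mathbf P^*$, and then draw $u_1,\dots,u_m$ independently from $\kappa$. Let $\Theta$ be the fraction of $C$ that $u_1,\dots,u_m$ leave uncovered.

Let $\mathcal G'$ be the part of $\mathcal G$ on which $\int|\varphi_{n'}-\varphi_n|\le\eta$. There $\int|h-h_0|\le2\eta$. Since $\varphi_n>1-a$ wherever $g(\psi)>0$, on $\mathcal G'$ we also have
$$\int_{A_y}h_0\ \ge\ \int\varphi_n\,g(\psi)\ \ge\ (1-a)\int g(\psi)\ \ge\ \frac{1-a}{1+a}\int h_0 .$$
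Consequently, if $\eta$ is small enough,
$$\int\ln\frac{d\kappa}{d\kappa_0}\,d\kappa=\int\ln\frac h{h_0}\,d\kappa+\ln\frac{\int h_0}{\int_{A_y}h}\le\ln\frac{1+a}{1-a}+O\Big(\frac{\eta}{a^2\gamma^2}\Big)\le3a .$$
The terms of $\Lambda=\sum_i\ln\frac{d\kappa}{d\kappa_0}(u_i)$ are bounded in terms of $a$ and $\gamma$. By Chebyshev's inequality, $\tilde{\mathbf P}(\mathcal G',\ \Lambda>4am)=O_{a,\gamma}(1/m)$.

Changing measure from $\kappa$ to $\kappa_0$ gives
$$\tilde{\mathbf P}\big(\mathcal G',\ \Lambda\le4am,\ \Theta<e^{-5am}\big)\le e^{4am}\,\mathbf E^*\Big[\mathbf 1_{\mathcal G}\int\mathbf 1\big(y\notin u_1\cup\dots\cup u_m\big)\,\mathbf 1\big(\Theta<e^{-5am}\big)\,d\kappa_0^m\Big].$$
Apply (8) to the right side. The event $\mathcal G$, the measure $\kappa_0$ and the function $\Theta$ depend on $y$ only through its class. Averaging over the class therefore replaces $\mathbf 1(y\notin u_1\cup\dots\cup u_m)$ by $\Theta$. So the right side is at most $e^{-am}$. Together with (6), this shows that for all $m$ beyond a threshold independent of $\ell'$,
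$$\tilde{\mathbf P}\big(\mathcal G,\ \Theta\ge e^{-5am}\big)\ge\gamma/3 . \tag{9}$$

[v] *Few private elements are close to the root.* A set drawn from $\mu_y$ contains $z$ with probability $d(y,z)/(2\rho)$, which lies between $d(y,z)/2$ and $d(y,z)$. Fix any $0<\delta'<\delta$.

The expected number of private $z$ with $\delta'\le d(y,z)<\delta$ is at most
$$N^{o(1)}(n+1)(1-\delta'/2)^{n-1}=o(1).$$
This is the only use of the hypothesis on twins.

The expected number of private $z$ with $d(y,z)<\delta'$ is at most $B+nB\delta'$. Indeed, $v_0$ covers at most $B$ private elements. For $j\ge1$, once the other entries are fixed, there are at most $B$ candidates to be private elements of $v_j$, and $v_j$ contains each close one with probability at most $\delta'$.

As $\delta'$ is arbitrary, the expected number of private $z$ with $d(y,z)<\delta$ is $o(t)$.

[vi] *The contradiction.* Let $tZ_i$ be the number of elements covered at most once by $v_1,\dots,v_i$. Then $Z_i$ is nonincreasing in $i$, and $\mathbf EZ_{n'}$ is bounded for each fixed $\ell'$. Let $tZ^+$ be the number of $z$ with $d(y,z)\ge\delta$ that are covered at most once by $v_1,\dots,v_n,u_1,\dots,u_m$. Consider the event
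$$H=\big\{Z_{n'}\le B',\quad Z^+\ge\tfrac12we^{-5am}\big\}.$$
By (4), we may take $B'$ so large, in terms of $\ell'$, that $\mathbf P^*(|L_n|\le B,\ Z_{n'}>B')\le\gamma/20$. Then (9) and [v] give
$$\tilde{\mathbf P}(H)\ge\gamma/4 . \tag{10}$$

Now extend $\mathbf P^*$ by drawing the $u_i$ from $\mu_y$. We may assume that the law of $Z_n$ under $\mathbf P^*$ converges weakly on $[0,\infty]$. Choose $B_1$ so that the limit gives mass less than $\gamma/20$ to $[B_1,\infty)$. Then $\mathbf P^*(B_1\le Z_n\le B')\le\gamma/20$ eventually, whatever the constant $B'$ is.

Given $y$ and $X$, the expectation of $Z^+$ is at most $(m+1)(1-\delta/2)^{m-1}Z_n$. Since $Z_n\le B'$ on $H$ and $5a=\delta/4$, for large $m$ we get
$$\mathbf P^*(H)\le\frac\gamma{20}+\frac{2B_1}{w}(m+1)(1-\delta/2)^{m-1}e^{5am}\le\frac\gamma{10}. \tag{11}$$

Finally, condition on $y,v_0,\dots,v_{n'}$. This fixes $\kappa$, whose density $f$ with respect to $\mu_y$ is at most $1/(a\gamma)$. The event $H$ is symmetric in the remaining sets, namely the $u_i$ and the $r=\ell'-\ell$ sets $v_{n'+1},\dots,v_n$, which have law $\mu_y$.

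If $r$ sets of law $\mu_y$ and one of law $\kappa$ are put in random order, the resulting density with respect to $\mu_y^{r+1}$ is the average of $f$ over the $r+1$ sets. This average has mean 1 and standard deviation at most $1/(a\gamma\sqrt r)$. Changing the laws of the $u_i$ one at a time, we obtain
$$|\tilde{\mathbf P}(H)-\mathbf P^*(H)|\le\frac m{a\gamma\sqrt{\ell'-\ell}} .$$
For large $\ell'$ this is less than $\gamma/20$, which contradicts (10) and (11). ∎

The two lemmas give the main result. The union bound proves it only for $M<1$.

**Theorem 2.** For every $K>2$, $\delta>0$ and $M\ge1$ there are $c,\varepsilon>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, that $\mu$ is a fractional cover of size $K$, and that every element has at most $N^\varepsilon$ $\delta$-twins. If $N\rho^t\le M$, then $t$ sets drawn independently from $\mu$ cover $S$ with probability at least $c$.

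**Proof:** Otherwise there is a sequence of instances with $N\to\infty$ and at most $N^{o(1)}$ $\delta$-twins per element, along which $\mathbf P(L_t=\emptyset)\to0$. We may take $t$ to be the least integer with $M_t\le M$.

We may also assume that $\mu$ is exact. To arrange this, draw $v$ from $\mu$ and keep each $y\in v$ independently with probability $p/\mu(y\in v)$, which is at least $p$. This makes covering no easier, and each new distance is at least $p$ times the old one. So the hypothesis on twins holds with $\min\{p\delta,1\}$ in place of $\delta$.

Since $\rho>1/2$, there is an integer $k$ such that $B=2M\rho^{-k}$ satisfies
$$\log_2B+1\le k .$$
Consider the distributions $\pi$ on subsets of a set of at most $B$ elements under which each element has probability $p$. Up to relabeling, they form a compact set. Let $Q(\pi)$ be the probability that $k$ independent samples from $\pi$ cover all the elements, and let $\Delta(\pi)$ be given by (2). Both are continuous and nonnegative. If $\Delta(\pi)=0$, then $Q(\pi)>0$ by Lemma 1. Hence $Q+\Delta\ge c_0$ for a constant $c_0>0$.

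Apply this to the law of $v\cap L_{t-k}$. By Markov's inequality, $|L_{t-k}|\le B$ with probability at least $1/2$. Lemma 2, at time $t-k$, now gives
$$\mathbf P(L_t=\emptyset)\ \ge\ \frac{c_0}2-\mathbf E\big[\Delta(L_{t-k})\mathbf 1(|L_{t-k}|\le B)\big]\ =\ \frac{c_0}2-o(1),$$
a contradiction. ∎

**Corollary 2.1.** For every $K>2$, $\delta>0$ and $C>0$ there are $\varepsilon>0$ and $N_0$ such that the following holds. If $N\ge N_0$ and $\mu$ is a fractional cover of size $K$ under which every element has at most $N^\varepsilon$ $\delta$-twins, then
$$\tau\le G(N,K)-C .$$
Given $\mu$, such a cover is found by a bounded expected number of independent sampling trials.

**Proof:** Take $M=K\rho^{-C-1}$ and $t=\lceil\lambda(N/M)\rceil$ in Theorem 2, and use Theorem 1(a). ∎

The condition $K>2$ cannot be relaxed to $K\ge2$, because all distances in Theorem 1(b) equal $1/2$.

Theorem 2 also applies to covering designs. Fix $1/2<\rho<1$ and $\delta>0$. Suppose that $N$ blocks of size $\rho n$ on $n$ points have pairwise symmetric differences of at least $\delta n$, and that every $t$ points lie in a block. Take the blocks as elements, and let each point cover the blocks that miss it. Then $\tau>t$, so $N\rho^t\to\infty$ as $t\to\infty$. For $n\ge t^2$, Schönheim's lower bound on $N$ is only of order $\rho^{-t}$.

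The proof of Theorem 2 gives no rate of growth for the saving. Under a spectral hypothesis, a different argument determines the covering probability. It combines Bessel's inequality with a variant of Brun's sieve [13].

**Theorem 3.** For every $K>2$ and $\delta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, that $\mu$ is an exact fractional cover of size $K$ with no $\delta$-twins, and that the covariance matrix of the indicators of the events $A_y$ has largest eigenvalue at most $N^\varepsilon$. If $M=N\rho^t\le\varepsilon\ln N$, then
$$\big|\mathbf P(L_t=\emptyset)-e^{-M}\big|\le N^{-2\varepsilon}.$$

**Proof:** Both quantities lie in $[1-M,1]$, so we may assume $M\ge N^{-2\varepsilon}$. Then $\lambda(N)/2\le t\le2\lambda(N)$. Put
$$b=p/\rho<1,\qquad k=\lceil10\varepsilon\ln N\rceil,\qquad\theta=N^{-11\varepsilon},\qquad D=4N^{23\varepsilon}.$$
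We have $e^M\le N^\varepsilon$, $2^k\le2N^{7\varepsilon}$ and $\sum_{j\ge k}M^j/j!=O(N^{-13\varepsilon})$.

Let $\xi_y=\mathbf 1_{A_y}/\rho-1$, which has mean 0 and takes the values $-1$ and $b$. For $J\subseteq S$ let $r(J)=\int\prod_{y\in J}\xi_y$. Call a nonempty $J$ *biased* if $|r(J)|>\theta$, and call a set *free* if it has no biased subset.

The eigenvalue bound gives $\sum_y(\int\xi_yf)^2\le4N^\varepsilon$ whenever $|f|\le1$. Hence
$$\text{for each } J, \text{ at most } D \text{ elements } y\notin J \text{ make } J\cup\{y\} \text{ biased.} \tag{12}$$
The probability that one set misses all of $Y$ is
$$q(Y)=\rho^{|Y|}\sum_{J\subseteq Y}r(J). \tag{13}$$
So if $Y$ is free and $|Y|\le k$,
$$\mathbf P(Y\subseteq L_t)=\rho^{t|Y|}\big(1+O(t2^k\theta)\big). \tag{14}$$

Let $Z=\sum(-1)^{|Y|}$, summed over the free $Y\subseteq L_t$ with $|Y|\le k$. By (12), a sequence of $j\le k$ uniformly random elements fails to be distinct and free with probability at most $(k^2+2^kD)/N$. With (14) this gives, for small $\varepsilon$,
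$$\mathbf EZ=e^{-M}+o(N^{-2\varepsilon}).$$

If $L_t=\emptyset$ then $Z=1$. Otherwise fix $y\in L_t$ and cancel the term of each $Y\not\ni y$ against that of $Y\cup\{y\}$. Thus $|Z-\mathbf 1(L_t=\emptyset)|$ is at most the number of free $Y\subseteq L_t$ such that either $|Y|=k$, or $|Y|<k$ and $Y\cup\{y\}$ is not free for some $y\in L_t$. By (14), the expected number of the first kind is $O(N^{-13\varepsilon})$. It remains to count the second kind.

Call $Y$ *exceptional* if, for some $y\notin Y$, there are distinct $J,J'\subseteq Y$ such that $J\cup\{y\}$ and $J'\cup\{y\}$ are both biased. A random sequence of $j$ elements is distinct and exceptional with probability at most $4^jD^2/N$. To see this, fix the positions of $J$ and $J'$, named so that some position $i$ belongs to $J'$ but not to $J$. Given all entries except the $i$-th, (12) leaves at most $D$ choices for $y$, and then at most $D$ choices for the $i$-th entry. So the expected number of free exceptional $Y\subseteq L_t$ with $|Y|<k$ is at most $N^{-1+O(\varepsilon)}$.

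Now let $Y$ be free and not exceptional, with $|Y|<k$. At most $2^kD$ elements $y$ make $Y\cup\{y\}$ non-free. For each of them, $Y\cup\{y\}$ has exactly one biased subset $I$, and $|I|\ge2$.

If $I=\{y,z\}$, then $r(I)=b-d(y,z)/(2\rho^2)\le b-\delta/2$. If $|I|\ge3$, choose $T\subseteq I$ with $|T|=3$. Then
$$0\le\frac{\mu(v\cap I=T)}{p^3\rho^{|I|-3}}=\int\prod_{z\in T}\Big(1-\frac{\xi_z}b\Big)\prod_{z\in I\setminus T}(1+\xi_z)=1-\frac{r(I)}{b^3}+O(2^k\theta),$$
so $r(I)\le b^3+o(1)$.

Put $\beta=\min\{\delta/2,\ b-b^3\}$, which is positive because $K>2$. In both cases (13) gives
$$\frac{q(Y\cup\{y\})}{q(Y)}\le\rho(1+b-\beta)+o(1)=1-\rho\beta+o(1)\le1-\frac\beta2 .$$
The expected number of non-exceptional $Y$ of the second kind is therefore $O\big(e^M2^kD(1-\beta/2)^t\big)$. Since $t\ge\lambda(N)/2$, this is $o(N^{-2\varepsilon})$ when $\varepsilon$ is small enough. ∎

**Corollary 3.1.** Under the hypotheses of Theorem 3,
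$$\tau\le G(N,K)-\lambda(\ln N)+O_\delta(1).$$
In particular, for fixed $K>2$, this bounds the number of blocks needed to cover the points of any 2-design with $N$ points and blocks of size $N/K$.

**Proof:** Take the least $t$ with $M\le\varepsilon\ln N$. Then $\mathbf P(L_t=\emptyset)\ge N^{-\varepsilon}-N^{-2\varepsilon}>0$.

For a 2-design let $\mu$ be uniform on the blocks. Two distinct points have covariance $-p\rho/(N-1)$. So the largest eigenvalue is $p\rho N/(N-1)\le1$, and all distances are at least $2p\rho$. ∎

The usual random construction shows that the order $\log\log N$ of this saving is best possible.

**Theorem 4.** Let $K\ge3$ be an integer and $\delta=p\rho$. For all large $N$ there is an instance satisfying the hypotheses of Theorem 3 with
$$\tau\ge G(N,K)-2\lambda(\ln N)-O(1).$$

**Proof:** Take $KN^3$ sets, let $\mu$ be uniform, and place each element independently in a uniformly random collection of $N^3$ of the sets.

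By Hoeffding's inequality for sampling without replacement [14], $|\mu(A_y\cap A_z)-\rho^2|>1/N$ has probability at most $2e^{-2N}$ for each pair $y\ne z$. If this happens for no pair, then all distances exceed $p\rho$, and each row of the covariance matrix has absolute sum at most 2.

Let $t$ be the largest integer with $N\rho^t\ge3\lambda(N)\ln(KN^3)$. Any $t$ given sets miss a given element with probability at least $\rho^t(1-t/N^3)^t\ge\rho^t/2$. So the probability that some $t$ sets cover $S$ is at most $(KN^3)^te^{-N\rho^t/2}=o(1)$. Finally, $t=\lambda(N)-2\lambda(\ln N)-O(1)$. ∎

We close with the Dominating Set Problem. By Theorem 1(a), a graph with $N$ nodes and minimum degree at least $pN$ has a dominating set of size at most $\lambda(N)+1$. For graphs whose nodes have well-separated neighborhoods, this is never tight up to a constant when $p<1/2$, but it can be when $p=1/2$.

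**Theorem 5.** Fix $0<p<1/2$ and $\delta>0$, and let $\lambda$ denote the logarithm to base $1/(1-p)$. Call two nodes of an $N$-node graph *twins* if their neighborhoods differ in fewer than $\delta N$ nodes.

(a) If $N\to\infty$, the minimum degree is at least $pN$, and each node has at most $N^{o(1)}$ twins, then the domination number is at most $\lambda(N)-\omega(1)$.

(b) There is $\varepsilon>0$ such that, if the graph is $pN$-regular, has no twins, and has all nontrivial eigenvalues at most $N^{(1+\varepsilon)/2}$ in absolute value, then the domination number is at most $\lambda(N)-\lambda(\ln N)+O_\delta(1)$.

(c) For infinitely many $N$ there is a graph of minimum degree above $N/2$, in which any two neighborhoods differ in more than $N/2$ nodes, and whose domination number exceeds $\log_2N-1$.

**Proof:** Let $F$ consist of the open neighborhoods, with $\mu$ uniform. Then (a) follows from Corollary 2.1. In (b), the covariance matrix is $A^2/N$ minus the matrix with all entries $p^2$, where $A$ is the adjacency matrix. Its eigenvalues are at most $N^\varepsilon$, so Corollary 3.1 applies.

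For (c), let $k$ be even. Take the nonzero vectors of $\mathbb F_2^k$ as nodes, and join two of them when a fixed nondegenerate alternating form takes the value 1 on them. All degrees and all neighborhood differences equal $2^{k-1}$.

Let $D$ be a dominating set, and let its orthogonal complement $D^\perp$ have dimension $j$. No nonzero vector of $D^\perp$ has a neighbor in $D$, so all $2^j-1$ of them belong to $D$. As $D$ has rank $k-j$, it contains at least $k-2j$ further vectors. Hence $|D|\ge k+2^j-1-2j\ge k-1$. ∎

Theorem 2 falls short of a statement about all instances. Step [v] of Lemma 2 breaks down if, for every fixed $\delta>0$, elements have a positive power of $N$ many $\delta$-twins. Whether such instances can have $\tau=G(N,K)-O(1)$ for some $K>2$ remains open.
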